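# Optimal Stabilization Time Guarantees in Stochastic Control Systems via Ranking Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a ranking supermartingale (RSM) guarantees about a discrete-time stochastic control system. Lechner, Žikelić, Chatterjee and Henzinger proved that an RSM certifies almost-sure (a.s.) asymptotic stability, and they bounded the stabilization time with the inequalities of Markov and Azuma. We strengthen their result to a comparison theorem. If one random variable dominates the increments of the RSM in increasing convex order, then the first passage time of the corresponding random walk dominates the stabilization time in the same order. For RSMs with bounded differences and bounded range, we identify the exact worst-case system. This gives (a) the best possible bound on every increasing convex cost of the stabilization time, (b) the exact decay rate of its worst-case tail, and (c) a tail bound that is within a factor of 10 of optimal at every deadline.

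## 1 Introduction

A learned controller is fit for a safety-critical task only if it returns the system to a safe region, and does so in time. Lechner et al. (2022) address both requirements with one certificate, a ranking supermartingale $V$ represented by a neural network. Their main result, Theorems 1 and 2 of that paper, states that $V$ certifies a.s. asymptotic stability and bounds the mean and the tail of the stabilization time $T$.

Their bound on the mean is sharp. Their tail bounds are not, and the later bounds known to us also miss the correct exponential rate on a compact state space. Since certificates are expensive to learn and verify, one would like to extract the strongest guarantee that a given certificate supports.

In this work, we bound the expected overrun $\mathbb E[(T-n)^+]$ of every deadline $n$. The case $n=0$ recovers the stability theorem and the mean bound of Lechner et al., and the whole family controls every increasing convex function of $T$.

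The difficulty is that stopping destroys convexity. The expected passage time of a random walk is in general not convex in its starting point, so the usual induction for convex orders fails. We instead construct convex test functions from a finite reservoir driven by the walk.

**Contributions.**

1. We prove a comparison theorem that applies to every RSM (Theorem 1).
2. For bounded differences, we solve the worst-case problem exactly for all increasing convex costs, and within a factor of 10 for all tail probabilities (Theorem 2).
3. For general bounded increment laws, we show that the comparison with the random walk is optimal up to a shift of the initial value by one step (Theorem 3).
4. We show how the existing verifier supplies the data that these bounds need (Theorem 4).

## 2 Related Work

**Supermartingale certificates.** RSMs originate in program termination (Chakarov and Sankaranarayanan 2013). Ansaripour et al. (2023) propose a variant for regions that the system may leave. Complete certificates are known for a.s. reachability (Majumdar et al. 2024) and for $\omega$-regular properties (Abate et al. 2026). These works enlarge the class of properties that can be certified. They do not determine the best time bound that an RSM implies.

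**Tail bounds from drift conditions.** Exponential transforms of $V$ give bounds of the form $C\rho^t$ (Hajek 1982; Wang et al. 2020; Lehre and Witt 2021). Chatterjee et al. (2016) and Kötzing (2016) use inequalities of Azuma–Hoeffding type. A bound on the range of $V$ gives exponential tails by restarting (Lehre and Lin 2024) or by multiplicative drift (Doerr and Goldberg 2013). With no bound on either the differences or the range, the order $1/t$ is optimal (Chatterjee and Fu 2017). Kura et al. (2019) bound higher moments by synthesizing additional certificates. These are the results closest to ours, and Section 6 compares their rates.

**Extremal inequalities and queues.** Replacing exponentials by hinge functions, and then using log-concavity to lose only a constant factor, is the method of Eaton, Pinelis and Bentkus for martingales at a fixed time (see Bentkus 2004). We adapt it to stopping times. Maximizing the probability of survival is a classical gambling problem (Molenaar and van der Velde 1967). Our reservoir is a finite dam in the style of Moran (1954), and our proof uses the equation of Lindley (1952). Convex comparisons of queues with independent inputs are also classical (Müller and Stoyan 2002). We are not aware of an earlier comparison of this kind for stopping times of general supermartingales.

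## 3 Preliminaries

**Model assumptions.** We use the model of Lechner et al. The state evolves by
$$x_{t+1}=f(x_t,\Pi(x_t),\omega_t)$$
in a compact set $\mathcal X\subseteq\mathbb R^m$. The dynamics $f$ and the policy $\Pi$ are Lipschitz. The disturbances $\omega_t$ are i.i.d. and have independent coordinates. The target $\mathcal X_s\subseteq\mathcal X$ is Borel, has non-empty interior, and is closed under the dynamics.

**Stability.** The target is *a.s. asymptotically stable* if the distance from $x_t$ to $\mathcal X_s$ tends to zero almost surely, for every $x_0$. The *stabilization time* is $T=\inf\{t\ge0:x_t\in\mathcal X_s\}$. The target is never left, so stability follows once $T<\infty$ almost surely.

**Ranking supermartingales.** For a continuous $V:\mathcal X\to[0,\infty)$, put
$$\Delta_x=V(f(x,\Pi(x),\omega))-V(x).$$
Given $\epsilon>0$, we call $V$ an *$\epsilon$-RSM* if $\mathbb E\Delta_x\le-\epsilon$ for all $x\notin\mathcal X_s$. Write $v=V(x_0)$. Lechner et al. prove that an $\epsilon$-RSM implies stability, that $\mathbb ET\le v/\epsilon$, and that $\mathbb P[T\ge t]\le v/(\epsilon t)$. If $|\Delta_x|\le c$, they also obtain
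$$\mathbb P[T\ge t]\le \exp\Big(\frac{\epsilon v}{(c+\epsilon)^2}-\frac{t\epsilon^2}{2(c+\epsilon)^2}\Big).\tag{1}$$
Their statement lets $c$ bound the steps of the state, but their proof needs it to bound the steps of $V$. We use the latter reading throughout.

**Increasing convex order.** For integrable $A$ and $B$, we write $A\le_{\rm icx}B$ if $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for every nondecreasing convex $\phi$. We put $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

## 4 Theoretical Results

**Envelopes.** We summarize the increments of an RSM by one distribution.

**Definition 1.** An integrable random variable $\xi$ with $\mathbb E\xi=-\epsilon$ is an *envelope* of the $\epsilon$-RSM $V$ if $\Delta_x\le_{\rm icx}\xi$ for all $x\notin\mathcal X_s$.

Suppose that $|\Delta_x|\le c$ with $c>\epsilon$, and put
$$\delta=\epsilon/c,\qquad p=(1-\delta)/2,\qquad q=(1+\delta)/2 .$$
Bounding $\phi$ by its chord over $[-c,c]$, as in Hoeffding (1963), shows that
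$$\mathbb P[\xi=c]=p,\qquad \mathbb P[\xi=-c]=q\tag{2}$$
defines an envelope. Since $\mathcal X$ is compact, such a $c$ always exists. Thus *every RSM has an envelope*.

**The comparison theorem.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and put
$$S_j=\xi_1+\dots+\xi_j,\qquad \tau_v=\min\{j\ge0:v+S_j\le0\}.$$
Let $R$ have the law of $\sup_{j\ge0}S_j$ and be independent of all the $\xi_j$.

Fix a capacity $b\in[0,\infty]$ and write $[z]=\min\{z^+,b\}$. For $y\in\mathbb R$, define
$$Q_0=y,\qquad Q_{j+1}=[Q_j]+\xi_{j+1},\qquad I_n(y)=\sum_{j=0}^nQ_j^- .$$
This describes a reservoir whose overflow is lost and whose shortfalls are topped up. The total top-up by time $n$ is $I_n(y)$. Finally, let
$$h_n(x)=\int_0^x\mathbb P[I_n(y)\le R]\,dy .$$

**Theorem 1.** *Let $V$ be an $\epsilon$-RSM with envelope $\xi$, and let $V\le M$ for some $M\in(0,\infty]$. Take $b=M$. If $\xi\in c\mathbb Z$ and $M\in c\mathbb N$ for some $c>0$, one may instead take $b=M-c$. Then $\mathcal X_s$ is a.s. asymptotically stable, and for every $x_0$ and $n\in\mathbb N_0$,*
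$$\epsilon\,\mathbb E[(T-n)^+]\ \le\ h_n(v)\ \le\ \epsilon\,\mathbb E[(\tau_v-n)^+].\tag{3}$$
*In particular, $T\le_{\rm icx}\tau_v$, and for every $t\in\mathbb N$,*
$$\mathbb P[T\ge t]\le\min_{0\le n<t}\frac{h_n(v)}{\epsilon\,(t-n)} .$$

Since $h_0(v)=v$, the case $n=0$ gives the first two bounds of Lechner et al. The proof shows that each $h_n$ is convex and that $h_{n-j}(V(x_j))$ is a supermartingale until time $T$. Lindley's equation for $R$ cancels the boundary term at zero. All proofs are in the Supplementary Material.

**The worst case under bounded differences.** Fix $c>\epsilon>0$ and integers $1\le k\le N$, where $N=\infty$ is allowed. Let $\mathcal C$ be the class of all systems and initial states that have an $\epsilon$-RSM with
$$|\Delta_x|\le c\ \ (x\notin\mathcal X_s),\qquad V\le Nc,\qquad V(x_0)\le kc .$$
Define a Markov chain $Z$ on $\{0,\dots,N\}$ with $Z_0=k$ as follows.

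- State $0$ is absorbing.
- From $0<j<N$, the chain moves up with probability $p$ and down with probability $q$.
- From a finite $N$, it moves down with probability $\delta$ and otherwise stays.

Let $\sigma$ be its absorption time, and put
$$W(t)=\sup_{\mathcal C}\mathbb P[T\ge t],\qquad B(t)=\min\Big\{1,\ \min_{0\le n<t}\frac{\mathbb E Z_n}{\delta\,(t-n)}\Big\}.$$

**Theorem 2.** *For all $\delta\in(0,1)$ and all $k,N$ as above:*

1. *$\sup_{\mathcal C}\mathbb E\phi(T)=\mathbb E\phi(\sigma)$ for every nondecreasing convex $\phi$. If $N<\infty$, one system attains the supremum for all $\phi$ simultaneously.*
2. *$B(t)/10\le W(t)\le B(t)$ for every $t\in\mathbb N$.*

Part 1 gives the optimal bound on every moment of order at least one and on every exponential moment. For example, when $N=\infty$ it gives the sharp inequality
$$\mathbb E[T^2]\le k^2/\delta^2+k(1-\delta^2)/\delta^3 .$$
The lower bound in Part 2 comes from a system that follows $Z$ for a while and then descends deterministically.

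**Corollary 1.** *The worst-case tail satisfies the following, where the constants in $\Theta$ depend on $\delta,k,N$.*

1. *If $N<\infty$, then $W(t)=\Theta\big((\sqrt{1-\delta^2}\,\cos\theta)^t\big)$, where $\theta\in(0,\pi)$ is the unique solution of*
$$(N-1)\theta+2\arg\big(\sqrt{q/p}\;e^{i\theta}-1\big)=\pi.\tag{4}$$
2. *If $N=\infty$, then $W(t)=\Theta\big(t^{-3/2}(1-\delta^2)^{t/2}\big)$. Moreover, for $t\ge2/\delta^2$,*
$$W(t)\le\frac{30\,k\,(q/p)^{k/2}}{\delta^2\,t^{3/2}}\,(1-\delta^2)^{t/2}.$$

**Optimality for general envelopes.** If no bound on the range is given, the random walk is extremal up to one step.

**Theorem 3.** *Let $\xi$ be bounded, with $\mathbb E\xi=-\epsilon$ and $\xi\ge-a$, where $0<\epsilon<a<v$. Take suprema over all systems having an RSM with envelope $\xi$ and $V(x_0)=v$.*

1. *For every nondecreasing convex $\phi$,*
$$\mathbb E\phi(\tau_{v-a})\le\sup\mathbb E\phi(T)\le\mathbb E\phi(\tau_v).$$
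*The second inequality is an equality if $\xi$ and $v$ lie in $a\mathbb Z$.*
2. *If $\xi$ is non-lattice and $\mathbb P[\xi>0]>0$, then $\sup\mathbb P[T\ge t]=\Theta(t^{-3/2}\rho^t)$, where $\rho=\min_{\lambda>0}\mathbb Ee^{\lambda\xi}$.*

In the setting of Part 2, every bound of the form $C\rho^t$ therefore loses a factor of order $t^{3/2}$.

## 5 Method for Envelope Verification

The envelope (2) ignores the size of the noise. Two other envelopes are available in the learner–verifier framework of Lechner et al. Let $L_V,L_f,L_\Pi$ be Lipschitz constants for the $\ell_1$-norm, and put $K=L_V(L_f(L_\Pi+1)+1)$ as they do.

**Theorem 4.** *Let $V$ be a Lipschitz $\epsilon$-RSM.*

1. *Suppose that $\omega$ is integrable and that every $\Delta_x$ is $\ell_i$-Lipschitz in the coordinate $\omega[i]$. If $\omega'$ is an independent copy of $\omega$, then $\xi=-\epsilon+\sum_i\ell_i(\omega[i]-\omega'[i])$ is an envelope.*
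2. *Let $\xi$ have finite support and mean $-\epsilon$. Let every point of $\mathcal X\setminus\mathcal X_s$ lie within distance $\eta$ of a finite grid in $\mathcal X$. Then $\xi$ is an envelope if, for every grid point $\tilde x$ and every atom $z$ of $\xi$,*
$$\mathbb E[(\Delta_{\tilde x}+\eta K-z)^+]\le\mathbb E[(\xi-z)^+].$$

Part 1 needs no further verification. The expectations in Part 2 are those of the network $V$ followed by one ReLU unit, so the existing interval-arithmetic routine can bound them.

## 6 Numerical Comparison

The table lists the decay rate $\gamma$ in $\mathbb P[T\ge t]\le Ce^{-\gamma t}$ that each method gives on the class $\mathcal C$. The last column evaluates the formulas at $\delta=0.1$ and $N=20$, where $\theta\approx0.0861$.

| Method | Rate $\gamma$ | Value |
|---|---|---|
| Kötzing (2016) | $\delta^2/8$ | 0.0013 |
| Lehre and Lin (2024) | $\delta/(eN)$ | 0.0018 |
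| Lechner et al. (2022), eq. (1) | $\delta^2/(2(1+\delta)^2)$ | 0.0041 |
| Chatterjee et al. (2016), via Hoeffding | $\delta^2/2$ | 0.0050 |
| Multiplicative drift | $-\ln(1-\delta/N)$ | 0.0050 |
| Transform $e^{\lambda V}$, best $\lambda$ for (2) | $-\frac12\ln(1-\delta^2)$ | 0.0050 |
| **Corollary 1 (optimal)** | $-\frac12\ln(1-\delta^2)-\ln\cos\theta$ | **0.0087** |

## 7 Conclusion

An RSM controls every increasing convex cost of the stabilization time, and under bounded differences we have determined the best such guarantee. Optimality here is relative to the stated data about $V$. A particular system may stabilize faster, and another certificate may prove that it does. We leave open the exact worst case for a finite range when the envelope is general or $M/c$ is not an integer, as well as the best constant in Theorem 2.

---

# Supplementary Material

## A Proofs of Theorem 1 and Theorem 2

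### A.1 An Aside on Convex Order and Random Walks

We use four classical facts. For (F1) see Müller and Stoyan (2002), and for (F2) and (F3) see Feller (1968, 1971). Fact (F4) is due to Iglehart (1974).

**(F1)** $A\le_{\rm icx}B$ holds if and only if $\mathbb E(A-z)^+\le\mathbb E(B-z)^+$ for all real $z$. For variables in $\mathbb N_0$, it suffices to check $z\in\mathbb N_0$.

**(F2)** If $\mathbb E\xi=-\epsilon<0$, then $R$ is finite, and $(R+\xi)^+$ has the law of $R$ when $\xi$ is independent of $R$. Also $\mathbb E\tau_y<\infty$, and Wald's identity gives $\epsilon\,\mathbb E\tau_y\ge y$.

**(F3)** For the law (2) with $c=1$, we have $\mathbb P[R\ge l]=(p/q)^l$ for $l\in\mathbb N_0$, and $\mathbb P[\tau_k=j]=\frac kj\mathbb P[S_j=-k]$ for $j,k\in\mathbb N$.

**(F4)** Let $\xi$ be bounded and non-lattice, with $\mathbb E\xi<0$ and $\mathbb P[\xi>0]>0$. Then $\mathbb P[S_1>0,\dots,S_n>0]\sim Cn^{-3/2}\rho^n$ for some $C>0$, where $\rho=\min_{\lambda>0}\mathbb Ee^{\lambda\xi}<1$.

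### A.2 Proof of Theorem 1

Put $u_n(y)=\mathbb P[I_n(y)\le R]$, so that $h_n(x)=\int_0^xu_n$ for all real $x$.

**Lemma 1.** *Let $b$ be as in Theorem 1.*

1. *Each $h_n$ is convex, nondecreasing and 1-Lipschitz, with $h_n(0)=0$. Also $h_0(x)=x$ for $x\ge0$.*
2. *If $\xi\in c\mathbb Z$ and $b\in c\mathbb N_0\cup\{\infty\}$, then $u_n$ is constant on each cell $[jc,(j+1)c)$, $j\in\mathbb Z$.*
3. *For real $x\in[0,M]$, we have $h_{n+1}(x)=\mathbb Eh_n(x+\xi)-\mathbb Eh_n(\xi)$.*
4. *$\mathbb Eh_n(\xi)\le0$, with equality if $b=\infty$.*
5. *For $x\ge0$, the value $h_n(x)$ is at most its value for $b=\infty$.*

*Proof.* Let $I_n'$ be defined like $I_n$ from the shifted sequence $\xi_2,\xi_3,\dots$. Then
$$I_0(y)=y^-,\qquad I_{n+1}(y)=y^-+I'_n([y]+\xi_1).\tag{5}$$
By induction, $I_n$ is nonincreasing and 1-Lipschitz. Indeed, $I_{n+1}$ is continuous, has slope $-1$ on $y\le0$, is a translate of $I_n'$ on $[0,b]$, and is constant on $y\ge b$. Hence $u_n$ is nondecreasing with values in $[0,1]$. Also $u_0=1$ on $[0,\infty)$. This proves Part 1.

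In Part 2, both $R$ and $I_n(jc)$ lie in $c\mathbb Z$. For $y\in[jc,(j+1)c)$ we have $I_n(jc)-c<I_n(y)\le I_n(jc)$. So $I_n(y)\le R$ holds exactly when $I_n(jc)\le R$.

By (5), $u_{n+1}(y)=\mathbb Eu_n(y+\xi)$ for $y\in[0,b]$. If $b=M-c$, Part 2 extends this identity to $[0,M)$. Integrating over $[0,x]$ proves Part 3.

For Part 5, the inequality $[z]\le z+z^-$ gives by induction
$$0\le[Q_j]\le y+S_j+I_j(y).$$
Thus $I_n(y)\ge\max_{0\le j\le n}(y+S_j)^-$. If $b=\infty$, the right inequality in the display is an equality, and $I_j$ increases only when $[Q_j]=0$. Therefore
$$I_n(y)=\max_{0\le j\le n}(y+S_j)^-=(I_n(0)-y)^+\qquad(b=\infty).\tag{6}$$
So $u_n$ is largest for $b=\infty$, which proves Part 5.

For Part 4, let $D=I_n(0)\ge0$. We have $I_n(y)=D-y$ for $y\le0$, and $I_n(y)\ge D-y$ for $y\ge0$. Hence, for every real $x$,
$$h_n(x)\le\int_0^x\mathbb P[D-y\le R]\,dy=\mathbb E\big[(R+x-D)^+-(R-D)^+\big].$$
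By (6), equality holds if $b=\infty$. Now take $\xi$ independent of $(R,D)$, and put
$$A=(R+\xi-D)^+,\qquad A'=(R-D)^+.$$
Since $D\ge0$, we have $A=((R+\xi)^+-D)^+$. By (F2), $A$ and $A'$ have the same law, so $\mathbb E[A\wedge l-A'\wedge l]=0$ for every $l>0$. The integrand is bounded in absolute value by $|\xi|$. Dominated convergence gives $\mathbb E[A-A']=0$, which proves Part 4. ∎

The next proposition needs neither compactness nor the Markov property.

**Proposition 1.** *Let $(X_j)$ be a real process adapted to $(\mathcal F_j)$, with $0\le X_j\le M$ and $X_0=v$, and let $T$ be a stopping time. Suppose that, for every nondecreasing convex Lipschitz $\psi$ and every $j$,*
$$\mathbb E[\psi(X_{j+1})\mid\mathcal F_j]\le\mathbb E_\xi\,\psi(X_j+\xi)\quad\text{on }\{T>j\}.$$
*Then $\epsilon\,\mathbb E(T-n)^+\le h_n(v)$ for all $n\in\mathbb N_0$.*

*Proof.* Put $m_j=\mathbb E[X_j;T>j]\ge0$. Taking $\psi(x)=x$ gives $m_{j+1}\le m_j-\epsilon\,\mathbb P[T>j]$. Summing over $j\ge n$ gives $\epsilon\,\mathbb E(T-n)^+\le m_n$.

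By Lemma 1, we have $h_i(x)\ge0$ and $\mathbb Eh_i(x+\xi)\le h_{i+1}(x)$ for $x\in[0,M]$. So for $j<n$,
$$\mathbb E[h_{n-j-1}(X_{j+1});T>j+1]\le\mathbb E[h_{n-j-1}(X_{j+1});T>j]\le\mathbb E[h_{n-j}(X_j);T>j].$$
Chaining these inequalities gives $m_n=\mathbb E[h_0(X_n);T>n]\le h_n(v)$. ∎

*Proof of Theorem 1.* By Definition 1, Proposition 1 applies to $X_j=V(x_j)$. This gives the first inequality in (3). For $n=0$ it gives $\mathbb ET<\infty$, and hence stability.

For the second inequality we may take $b=\infty$, by Lemma 1(5). Then $h_{i+1}(x)=\mathbb Eh_i(x+\xi)$ for all $x\ge0$. So $h_{n-j}(v+S_j)$, stopped at $\tau_v$, is a martingale for $0\le j\le n$. Since $h_i\le0$ on $(-\infty,0]$,
$$h_n(v)\le\mathbb E[v+S_n;\tau_v>n]\le\epsilon\,\mathbb E(\tau_v-n)^+.$$
The last step uses (F2) and the Markov property of the walk at time $n$. The remaining claims follow from (F1) and from Markov's inequality applied to $(T-n)^+$. ∎

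### A.3 Proof of Theorem 2

Rescale $V$ so that $c=1$ and $\epsilon=\delta$.

**Upper bounds.** Apply Theorem 1 with the envelope (2), $M=N$ and $b=N-1$. Since $I_n(-1)=I_n(0)+1$, (F3) gives $u_n(-1)=(p/q)u_n(0)$. By Lemma 1(2),
$$\mathbb Eh_n(\xi)=p\,u_n(0)-q\,u_n(-1)=0.$$
Thus $h_{n+1}(j)=ph_n(j+1)+qh_n(j-1)$ for integers $1\le j\le N$.

If $N$ is finite, $u_n$ is constant on $[N-1,\infty)$. Hence $h_n(N+1)=2h_n(N)-h_n(N-1)$, and so
$$h_{n+1}(N)=(1-\delta)h_n(N)+\delta h_n(N-1).$$
These are the backward equations of $Z$, with $h_n(0)=0$ and $h_0(j)=j$. Therefore $h_n(k)=\mathbb EZ_n$.

Next, $\mathbb EZ_j-\mathbb EZ_{j+1}=\delta\,\mathbb P[\sigma>j]$, and $\mathbb EZ_j=h_j(k)\to0$ by (3) and (F2). Summing over $j\ge n$ gives $\mathbb EZ_n=\delta\,\mathbb E(\sigma-n)^+$. Since $v\le k$,
$$\delta\,\mathbb E(T-n)^+\le\mathbb EZ_n=\delta\,\mathbb E(\sigma-n)^+.$$
Both upper bounds now follow from (F1) and Markov's inequality.

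**Finite chains as systems.** Every finite Markov chain with absorbing target states and a nonnegative value at each state fits the model. Represent state $i$ by the interval $[2i,2i+1]$, and let $V$ equal the value of state $i$ there. Let $\omega$ range over a finite set of integers that encode a choice of successor for every state. Let $f$ ignore the control and map each interval to the left endpoint of the chosen successor's interval. Then $f$ and $V$ are Lipschitz, and the target is closed under the dynamics and has non-empty interior.

For finite $N$, the chain $Z$ with value $j$ at state $j$ thus lies in $\mathcal C$ and has $T=\sigma$. For $N=\infty$, the chain with a finite ceiling $N'$ agrees with $Z$ up to time $N'-k$. Letting $N'\to\infty$ and using monotone convergence completes Part 1.

**The shape of the surviving distribution.** Put $P_n=\mathbb P[Z_n>0]>0$ and $\mu_n=\mathbb E[Z_n\mid Z_n>0]$. For $j\in\mathbb Z$, let
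$$F_n(j)=\mathbb E[(Z_n-j)^+;Z_n>0].$$
Then $F_n(j)\ge P_n(\mu_n-j)$, with equality for $j\le1$.

**Lemma 2.** *For all $n\ge0$ and all integers $j\ge1$,*
$$\mathbb P[Z_n\ge j]\ge\frac{F_n(j-1)}{\mu_n+1}\qquad\text{and}\qquad\mu_{n+1}\le\mu_n+1 .$$

*Proof.* We first show by induction that $r_n(j)=F_n(j+2)/F_n(j)$ is nonincreasing in $j$, with the convention $0/0=0$. This holds for $F_0(j)=(k-j)^+$.

For the induction step, define
$$G(j)=pF_n(j-1)+qF_n(j+1)\quad(j<N),\qquad G(j)=0\quad(j\ge N).$$
The transition rules give $F_{n+1}(j)=G(j)$ for $j\ge0$. For the contribution of state $N$ this uses $N-\delta-j=p(N+1-j)+q(N-1-j)$. Also
$$G(-1)=\mathbb E[Z_{n+1}+1;Z_n>0]\ge F_{n+1}(-1).$$

Let $s(j)=G(j+2)/G(j)$. If $F_n(j+1)>0$ and $j+2<N$, then
$$s(j)=\frac{p+q\,r_n(j+1)}{p/r_n(j-1)+q}.$$
These $j$ form a left half-line, and $s$ vanishes outside it. So $s$ is nonincreasing by the induction hypothesis.

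Now $r_{n+1}(j)=s(j)$ for $j\ge0$, and $r_{n+1}(-1)\ge s(-1)\ge s(0)$. For $j\le-1$ we have $r_{n+1}(j)=1-2/(\mu_{n+1}-j)$, which is nonincreasing in $j$. This completes the induction.

For $j\ge1$ it follows that $r_n(j-1)\le r_n(-1)=1-2/(\mu_n+1)$. Hence
$$2\,\mathbb P[Z_n\ge j]\ge F_n(j-1)-F_n(j+1)\ge\frac{2F_n(j-1)}{\mu_n+1},$$
which is the first claim.

If $N=1$, then $\mu_n=1$ for all $n$. If $N\ge2$, then $P_{n+1}=pP_n+q\,\mathbb P[Z_n\ge2]$. Using $F_n(-1)=(\mu_n+1)P_n$ and the first claim with $j=2$, we get
$$\mu_{n+1}P_{n+1}=pF_n(-1)+qF_n(1)\le(\mu_n+1)P_{n+1}.$$
This is the second claim. ∎

**The lower bound on the tail.** For $0\le n<t$, put $y_n=\delta(t-n)$. Consider the finite chain, with a clock, whose value follows $Z$ for $n$ steps and afterwards decreases by exactly $\delta$ per step. Its targets are the states with value below $\delta$. This system lies in $\mathcal C$, and $T\ge t$ whenever $Z_n\ge y_n$. So for every such $n$,
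$$W(t)\ge\mathbb P[Z_n\ge y_n],\qquad B(t)\le P_n\mu_n/y_n .$$

Choose the least $n$ with $y_n\le\max\{1,\mu_n/2\}$. It exists because $y_{t-1}=\delta<1$. If $n=0$, then $y_0\le k$ and $W(t)=1$. Otherwise $y_{n-1}>1$ and $\mu_{n-1}<2y_{n-1}$, so Lemma 2 gives $\mu_n<2y_{n-1}+1$. We distinguish two cases.

- Suppose $y_n\le1$. Then $W(t)\ge P_n$. Since $y_{n-1}\le2y_n$, we have $\mu_n<3y_{n-1}\le6y_n$. Hence $B(t)\le6W(t)$.

- Suppose $y_n>1$. Then $y_n\le\mu_n/2$, and Lemma 2 with $j=\lceil y_n\rceil$ gives
$$W(t)\ge\frac{P_n(\mu_n-y_n)}{\mu_n+1}\ge\frac{P_n\mu_n}{2(\mu_n+1)}.$$
Here $t-n\ge2$, so $y_{n-1}\le\frac32y_n$ and $\mu_n+1<3y_n+2<5y_n$. Hence $B(t)\le10W(t)$. ∎

### A.4 Proof of Corollary 1

*Part 1.* Let $z=\sqrt{q/p}\,e^{i\theta}$. Since $|z|>1$, the left side of (4) increases strictly from $0$ to $(N+1)\pi$ on $[0,\pi]$. So the solution exists and is unique. As $\arg(z-1)>\theta$, it satisfies $(N+1)\theta<\pi$.

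Put $w_j=\operatorname{Im}z^j$ and $\rho=pz+q/z=\sqrt{1-\delta^2}\cos\theta$. Then $w_0=0$, the numbers $w_1,\dots,w_N$ are positive, and $pw_{j+1}+qw_{j-1}=\rho w_j$. By (4),
$$w_{N+1}-2w_N+w_{N-1}=\operatorname{Im}\big[z^{N-1}(z-1)^2\big]=0,$$
so also $(1-\delta)w_N+\delta w_{N-1}=\rho w_N$. Thus $\mathbb Ew_{Z_n}=\rho^nw_k$, and both $P_n$ and $\mathbb EZ_n$ are $\Theta(\rho^n)$. The claim follows from $P_{t-1}\le W(t)\le\mathbb EZ_{t-1}/\delta$.

*Part 2.* Now let $\rho=\sqrt{1-\delta^2}$. By (F3), for $j\ge k$ of the same parity as $k$,
$$\mathbb P[\sigma=j]=\frac kj\Big(\frac qp\Big)^{k/2}\rho^j\,2^{-j}\binom{j}{(j+k)/2}\le\sqrt{\frac2\pi}\;k\Big(\frac qp\Big)^{k/2}j^{-3/2}\rho^j.$$
For other $j$ the probability is zero. The lower bound follows from $W(t)\ge\mathbb P[\sigma\in\{t,t+1\}]$ and Stirling's formula.

For the upper bound, take $l=\lfloor\delta^{-2}\rfloor\ge\delta^{-2}/2$ and $n=t-l\ge t/2$. Then
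$$W(t)\le\frac{\mathbb E(\sigma-n)^+}{l}\le2\delta^2\sqrt{\frac2\pi}\;k\Big(\frac qp\Big)^{k/2}\Big(\frac2t\Big)^{3/2}\frac{\rho^{\,t-l+1}}{(1-\rho)^2}.$$
We have $1-\rho\ge\delta^2/2$. Also $\rho^{1-l}\le\sqrt e$, because $-\ln(1-\delta^2)\le\delta^2/(1-\delta^2)$. The resulting constant is $32\sqrt{e/\pi}<30$. ∎

## B Proofs of Theorem 3 and Theorem 4

*Proof of Theorem 3.* The upper bound in Part 1 is Theorem 1. For the lower bound, fix $t\in\mathbb N$ and $a'>0$ with $\xi+\epsilon\le a'$, and put $H=v+(t+1)a'$. Take $\mathcal X=[0,H]$, $\mathcal X_s=[0,\epsilon]$ and $V(x)=x$. Let $\omega\in[-a,a'-\epsilon]$ have the law of $\xi$, and define
$$f(x,u,\omega)=(x-\epsilon)^++\alpha(x)(\omega+\epsilon),\qquad\alpha(x)=\min\Big\{1,\frac{(x-\epsilon)^+}{a-\epsilon},\frac{H-x}{a'}\Big\}.$$
This map is Lipschitz, takes values in $\mathcal X$, and vanishes on $\mathcal X_s$. For $x>\epsilon$ we have $\Delta_x=\alpha(x)\omega+(1-\alpha(x))\mathbb E\omega$. So $\xi$ is an envelope, by convexity and Jensen's inequality.

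On $[a,H-a']$ the dynamics are $x\mapsto x+\omega$. Starting from $v$, we therefore have $T\ge\min\{t,\tau_{v-a}\}$. If $\xi$ and $v$ lie in $a\mathbb Z$, the walk is at least $a$ before time $\tau_v$, and so $T\ge\min\{t,\tau_v\}$. Letting $t\to\infty$ proves Part 1.

For Part 2, let $\beta_n=\mathbb P[S_1>0,\dots,S_n>0]$. Given $y>0$, choose $j$ with $\mathbb P[\xi\ge y/j]>0$. Forcing the first $j$ steps to be at least $y/j$ shows that
$$\beta_n\le\mathbb P[\tau_y>n]\le\mathbb P[\xi\ge y/j]^{-j}\beta_{n+j}.$$
By (F4), $\mathbb P[\tau_y>n]=\Theta(n^{-3/2}\rho^n)$. The construction above and (3) with $n=t-1$ give
$$\mathbb P[\tau_{v-a}\ge t]\le\sup\mathbb P[T\ge t]\le\sum_{i\ge t-1}\mathbb P[\tau_v>i].$$
Both sides are $\Theta(t^{-3/2}\rho^t)$. ∎

*Proof of Theorem 4.* Part 1 is a standard symmetrization argument. Let $Y,Y'$ be i.i.d. integrable real variables, let $g$ be $\ell$-Lipschitz, and let $\psi$ be convex. The function $\bar\psi(s)=(\psi(s)+\psi(-s))/2$ is nondecreasing on $[0,\infty)$. By Jensen's inequality and symmetry,
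$$\mathbb E\psi\big(g(Y)-\mathbb Eg(Y)\big)\le\mathbb E\bar\psi\big(|g(Y)-g(Y')|\big)\le\mathbb E\psi\big(\ell(Y-Y')\big).\tag{7}$$

Write $\Delta_x-\mathbb E\Delta_x$ as the sum of the martingale differences obtained by revealing the coordinates of $\omega$ in order. Given the earlier coordinates, the $i$-th difference is a centered $\ell_i$-Lipschitz function of $\omega[i]$. Apply (7) conditionally, from the last coordinate to the first. Each application replaces one difference by an independent copy of $\ell_i(\omega[i]-\omega'[i])$, and does not decrease the expectation of a convex function of the sum. Since $\mathbb E\Delta_x\le-\epsilon$, we obtain $\Delta_x\le_{\rm icx}\xi$.

For Part 2, let $x\notin\mathcal X_s$ and choose a grid point $\tilde x$ within distance $\eta$. The Lipschitz bounds give $\Delta_x\le\Delta_{\tilde x}+\eta K$ for every $\omega$. Hence
$$\mathbb E(\Delta_x-z)^+\le\mathbb E(\xi-z)^+$$
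at every atom $z$ of $\xi$. As a function of $z$, the left side is convex, nonincreasing and 1-Lipschitz. The right side is affine between atoms, has slope $-1$ below the first atom, and vanishes above the last. So the inequality holds for all real $z$, and (F1) applies. ∎
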